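\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\usepackage{hyperref}
\newcommand{\Cof}{\operatorname{Cof}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\T}{\mathbb{T}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}

\title{Linear feedback stabilization of a fluid-plate system by the normal velocity on a frictionless wall: a geometric obstruction and generic converses}
\author{Claude}
\date{Autonomous unpublished manuscript}

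\begin{document}
\maketitle

\begin{abstract}
A viscous incompressible fluid fills a periodic three-dimensional layer under a damped plate. It slips without friction on the bottom, where only its normal velocity is controlled. We ask around which smooth stationary states a linear, finite-dimensional, delayed feedback locally achieves every exponential decay rate. For a fluid at rest the answer is geometric. If the plate is invariant in one horizontal direction, this is impossible, contrary to a statement in the literature. For every other profile it is possible, apart from countably many values of the friction on the plate, of the amplitude of the profile and of the rigidity. For a moving fluid, with forces adjusted to the flow, and for any shape and any physical constants, the stabilizable flows form a dense $G_\delta$ set. Moreover, on each affine line of flows, either none is stabilizable or all but countably many are. The main tool is an alternative for the Fattorini-Hautus criterion along a class of non-self-adjoint holomorphic families.
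\end{abstract}

\tableofcontents

\section{Introduction}
A horizontally periodic layer of viscous incompressible fluid lies between a flat rigid wall and an elastic plate. There is no friction on the wall, so one can act there only by blowing and suction. We want to know around which stationary states this scalar control can impose an arbitrary decay rate.

Set $\omega=(\R/L_1\mathbb Z)\times(\R/L_2\mathbb Z)$, write $x=(x',x_3)\in\omega\times\R$ and, for $\eta:\omega\to(-1,\infty)$, put
$$
\Omega(\eta)=\{0<x_3<1+\eta(x')\},\qquad \Gamma(\eta)=\{x_3=1+\eta(x')\},\qquad \Gamma_0=\{x_3=0\}.
$$
The exterior unit normal is $n$, the tangential part of a vector is $[\,\cdot\,]_\tau$, and $N=(-\nabla\eta,1)$. The functions of $H^m(\omega)$ with zero mean form the space $H^m_\#$, and $M$ is the orthogonal projection onto $L^2_\#=H^0_\#$. The velocity $U$, the pressure $P$ and the displacement $\eta$, which has zero mean, satisfy
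\begin{equation}\label{sys}
\left\{\begin{array}{rl}
\partial_tU+(U\cdot\nabla)U-\nabla\cdot\T(U,P)=f^S,\quad \nabla\cdot U=0&\text{in }\Omega(\eta),\\
\partial_{tt}\eta+\alpha\Delta^2\eta-\delta\Delta\partial_t\eta=M[h^S-\T(U,P)N\cdot e_3]&\text{in }\omega,
\end{array}\right.
\end{equation}
where $\T(U,P)=2\nu D(U)-PI_3$ and $D(U)$ is the symmetric gradient. The boundary conditions are
\begin{equation}\label{bc}
\left\{\begin{array}{rl}
U_3=v,\quad [D(U)n]_\tau=0&\text{on }\Gamma_0,\\
U\cdot N=\partial_t\eta,\quad [2\nu D(U)n+\beta(U-\partial_t\eta\,e_3)]_\tau=0&\text{on }\Gamma(\eta).
\end{array}\right.
\end{equation}
Here $\nu,\alpha,\delta>0$ and $\beta\geq0$. The control $v$ has zero mean and vanishes outside a given nonempty open set $\mathcal O\subset\Gamma_0$. This is the system of Djebour \cite{D} with friction coefficients $\beta_1=0$ and $\beta_2=\beta$.

Let $\eta^S>-1$ be smooth with zero mean, and set $\Omega=\Omega(\eta^S)$, $\Gamma=\Gamma(\eta^S)$. We denote by $\mathcal S(\eta^S)$ the Fr\'echet space of pairs $(w^S,p^S)\in[C^\infty(\overline\Omega)]^4$ such that $w^S$ is divergence free and satisfies \eqref{bc} with $v=\partial_t\eta=0$. Each pair gives a stationary state $(w^S,p^S,\eta^S)$, once $f^S$ and $h^S$ are defined by \eqref{sys} and $f^S$ is smoothly extended. All smooth stationary states arise in this way. The \emph{state of rest} $(0,0,\eta^S)$ corresponds to $f^S=0$ and $h^S=\alpha\Delta^2\eta^S$.

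As in \cite{D}, solutions are compared with the stationary state through the map $X(t,y)=\big(y',\frac{1+\eta(t,y')}{1+\eta^S(y')}y_3\big)$:
\begin{equation}\label{chg}
u=(\Cof\nabla X)^*\,U\circ X-w^S,\qquad p=P\circ X-p^S,\qquad \xi=\eta-\eta^S,\qquad W=(u,\xi,\partial_t\xi).
\end{equation}
We give $[L^2(\Omega)]^3\times H^2_\#\times L^2_\#$ the scalar product $\langle\cdot,\cdot\rangle$ associated with $\|u\|^2+\alpha\|\Delta\xi_1\|^2+\|\xi_2\|^2$, where $\|\cdot\|$ is the $L^2$ norm. Its subspace $\mathbb H$ is defined by $\nabla\cdot u=0$, $u_3=0$ on $\Gamma_0$ and $u\cdot N=\xi_2$ on $\Gamma$. The initial value $W^0$ is taken in $\mathbb V=\mathbb H\cap([H^1(\Omega)]^3\times H^3_\#\times H^1_\#)$. Finally, $\mathcal X_\gamma$ is the space of triples $(u,p,\xi)$ on $(0,\infty)$ such that
$$
e^{\gamma t}u\in L^2_tH^2\cap H^1_tL^2,\qquad e^{\gamma t}p\in L^2_t(H^1/\R),\qquad e^{\gamma t}\xi\in L^2_tH^4_\#\cap H^2_tL^2_\#.
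$$

\begin{Definition}
A stationary state is \emph{normally stabilizable} if the following holds for all $\gamma>0$ and $t_0>0$. There are $v_1,\dots,v_J\in C_c^\infty(\mathcal O)$ with zero mean and a feedback law $v(t)=\sum_ja_j(t)v_j$, in which $a(t)$ vanishes for $t\leq t_0$ and is afterwards a linear function of $W|_{[0,t-t_0]}$, such that for every small $W^0\in\mathbb V$ the closed-loop system \eqref{sys}, \eqref{bc} has a strong solution with
\begin{equation}\label{est}
\|(u,p,\xi)\|_{\mathcal X_\gamma}\leq C\|W^0\|_{\mathbb V}.
\end{equation}
\end{Definition}

A function $\eta$ on $\omega$ is \emph{cylindrical} if $e\cdot\nabla\eta\equiv0$ for some horizontal unit vector $e$. We also use an explicit \emph{non-resonance} condition on $(L_1,L_2,\beta/\nu)$, given in Definition~\ref{defNR}. For fixed periods it holds for all but countably many $\beta/\nu$. For fixed $\beta/\nu\geq0$ it holds for almost all periods (Lemma~\ref{lemNR}). Our results are the following.

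\begin{Theorem}\label{th1}
\emph{(i)} Assume that $\eta^S$ is cylindrical, and let
$$
\gamma>\gamma_*:=\min\Big\{\nu\int_\Omega|\nabla\psi|^2+\beta\int_\Gamma\psi^2\ ;\ \psi\in H^1(\Omega),\ \|\psi\|=1\Big\}.
$$
Around $(0,0,\eta^S)$, no choice of controls gives \eqref{est} for all small $W^0$, even if $\mathcal O=\Gamma_0$. In particular this state is not normally stabilizable.

\emph{(ii)} Assume that $(L_1,L_2,\beta/\nu)$ is non-resonant. Let $\eta_*$ be any smooth non-cylindrical function with zero mean, and let $I=\{s\in\R\,;\,1+s\eta_*>0\}$. There is a countable set $\mathcal E\subset I$ such that, for each $s\in I\setminus\mathcal E$ and for all but countably many $\alpha>0$, the state $(0,0,s\eta_*)$ is normally stabilizable, whatever $\mathcal O$ is.
\end{Theorem}

\begin{Theorem}\label{th2}
Let the periods, the constants $\nu,\alpha,\delta,\beta$, the set $\mathcal O$ and the smooth shape $\eta^S$ be arbitrary.

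\emph{(i)} The pairs that give a normally stabilizable state form a dense $G_\delta$ subset of $\mathcal S(\eta^S)$.

\emph{(ii)} An affine line of $\mathcal S(\eta^S)$ either misses this subset, or lies in it except for countably many points.
\end{Theorem}

Combining the two theorems, we reach every flow over a non-cylindrical plate, stable or not, up to its intensity.

\begin{Corollary}
Let $(0,0,s\eta_*)$ be one of the normally stabilizable states of Theorem~\ref{th1}(ii). For every $(w,p)\in\mathcal S(s\eta_*)$, the state $(Rw,Rp,s\eta_*)$ is normally stabilizable for all but countably many $R\in\R$.
\end{Corollary}

\begin{Remark}
According to \cite[Theorem 1.1 and Remark 1.2]{D}, the estimate \eqref{est} can be achieved for every state and every $\gamma$, including when $\beta_1=0$. Theorem~\ref{th1}(i) shows that this case fails for the flat plate at rest, and that it fails there for all $\gamma>0$ if $\beta=0$. The unique continuation argument of \cite{D} needs the tangential adjoint velocity to vanish on the control zone, and the Navier condition gives this only if $\beta_1>0$. The results that we quote from \cite{D} do not depend on that argument.
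\end{Remark}

\begin{Remark}
Exceptional points do occur in Theorem~\ref{th2}(ii): join a cylindrical state of rest to a stabilizable flow. We do not know whether the exceptions in Theorem~\ref{th1}(ii), other than $s=0$, are needed. Theorem~\ref{th1}(i) does not rule out nonlinear strategies for which \eqref{est} is given up.
\end{Remark}

Strong solutions of this model were constructed in \cite{DT}. Its no-slip analogues were stabilized in \cite{Ray,BT17}, and delayed feedback for parabolic systems is studied in \cite{DTV}. The closest work on our overdetermined eigenvalue problem concerns the Stokes operator with Dirichlet conditions. Lions and Zuazua \cite{LZ} proved approximate controllability of a linear hydro-elastic system in generic analytic domains and showed that it fails in a ball. Osses and Puel \cite{OP} treated plane domains with a suitable corner. In elasticity, the related Jones modes \cite{Jones} are absent from generic bodies \cite{Harge}. Theorem~\ref{th1} differs from such genericity statements in that it decides each direction of deformation $\eta_*$, however symmetric, and for a non-self-adjoint operator.

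For rigid no-slip walls, linear obstructions to normal control can be bypassed through the convective term. This gives open-loop stabilization in a plane channel \cite{CE} and global controllability \cite{LLWZ}, but not a linear feedback. For the linearized plane Poiseuille flow, \cite{Kr} obtains every decay rate at every Reynolds number by using both velocity components.

Spectral properties are classically propagated along analytic self-adjoint families by following the eigenvalues \cite{HJ,PS}. Without self-adjointness an eigenvalue may escape to infinity at a finite value of the parameter. Theorem~\ref{alt}, which we have not found in the literature, overcomes this difficulty. Its use of the Phragm\'en-Lindel\"of principle is inspired by Keldysh's completeness theorem \cite[Chapter V]{GK}.

Section~\ref{s2} reduces the problem to the Fattorini-Hautus criterion, and Section~\ref{s3} contains the abstract alternative. Theorem~\ref{th1} is proved in Section~\ref{s4} and Theorem~\ref{th2} in Section~\ref{s5}.

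\section{Change of variables and the Fattorini-Hautus criterion}\label{s2}
Rescaling time, velocity and pressure replaces $(\nu,\alpha,\delta,\beta)$ by $(1,\alpha/\nu^2,\delta/\nu,\beta/\nu)$. From now on $\nu=1$, and the friction coefficient is written $b$. Spaces are complexified when spectra are discussed.

By \cite[Lemma 2.2]{D}, the unknowns \eqref{chg} solve
\begin{equation}\label{lin}
\left\{\begin{array}{rl}
\partial_tu+(w^S\cdot\nabla)u+(u\cdot\nabla)w^S-\nabla\cdot(\T(u,p)+\mathcal L^1\xi)+\mathcal L^2(\xi,\partial_t\xi)=f,\quad\nabla\cdot u=0&\text{in }\Omega,\\
\partial_{tt}\xi+\alpha\Delta^2\xi-\delta\Delta\partial_t\xi+M[(\T(u,p)+\mathcal L^1\xi)N\cdot e_3]=h&\text{in }\omega,\\
{}[2D(u)n+(\mathcal L^1\xi)n+\mathcal L^3\xi+1_\Gamma b(u-\partial_t\xi\,e_3)]_\tau=g&\text{on }\partial\Omega,\\
u_3=v\ \text{ on }\Gamma_0,\qquad u\cdot N=\partial_t\xi&\text{on }\Gamma,
\end{array}\right.
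\end{equation}
where $(f,g,h)=\mathcal N(u,p,\xi)$ collects the nonlinear terms. The $\mathcal L^i$ are linear differential operators, obtained by expanding the transformed equations to first order in $\xi$. Once $f^S$ is expressed through \eqref{sys}, their coefficients are polynomials without constant term in $w^S$, $p^S$ and their derivatives of order at most three.

Let $\mathcal Y_\gamma$ be the space of $(f,g,h)$ with $g$ tangential, $e^{\gamma t}(f,h)\in L^2_tL^2$ and $e^{\gamma t}g\in L^2_tH^{1/2}\cap H_t^{1/4}L^2$. We use the following facts from \cite[Sections 3 and 4]{D}; see also \cite{DT}.
\begin{itemize}
\item[(F1)] $\mathcal N(0)=0$, and for small $\varepsilon$ the map $\mathcal N$ is $C\varepsilon$-Lipschitz from the ball of radius $\varepsilon$ of $\mathcal X_\gamma$ into $\mathcal Y_\gamma$.
\item[(F2)] The datum $g$ can be lifted, boundedly into $\mathcal X_\gamma$, by a divergence-free velocity with zero normal trace and zero initial value.
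\item[(F3)] If $v=g=0$, then \eqref{lin} reads $W'=A_SW+\mathbb P(f,0,h)$, with $\mathbb P$ the orthogonal projection onto $\mathbb H$. The operator $A_S$ generates an analytic semigroup on $\mathbb H$. Its domain is a closed subspace of $[H^2(\Omega)]^3\times H^4_\#\times H^2_\#$, and maximal $L^2$ regularity holds for initial values in $\mathbb V$.
\item[(F4)] $\mathcal D(A_S^*)$ consists of the $\Phi=(\phi,\zeta_1,\zeta_2)\in\mathbb H$ with this regularity and $[2D(\phi)n+1_\Gamma b(\phi-\zeta_2e_3)]_\tau=0$ on $\partial\Omega$. Moreover,
\begin{equation}\label{adj}
A_S^*\Phi=\begin{pmatrix}\nabla\cdot\T(\phi,r)+(w^S\cdot\nabla)\phi-(\nabla w^S)^*\phi\\ -\zeta_2+\mathcal K_1\phi\\ \alpha\Delta^2\zeta_1+\delta\Delta\zeta_2-M[\T(\phi,r)N\cdot e_3]+\mathcal K_2\phi\end{pmatrix},
\end{equation}
where $r\in H^1(\Omega)$ is fixed up to a constant by requiring the right side to lie in $\mathbb H$. The operators $\mathcal K_1$, $\mathcal K_2$ are built linearly from the adjoints of the $\mathcal L^i$. They map $[H^1(\Omega)]^3$ boundedly into $H^2_\#$ and $L^2_\#$ respectively.
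\end{itemize}
Write $A_0$ for the operator of the state of rest, which is dissipative. By the description of the $\mathcal L^i$,
\begin{equation}\label{pert}
A_S^*=A_0^*+O_S,\qquad O_S\in\mathcal L(\mathbb V,\mathbb H).
\end{equation}
Both $O_S$ and the map $\Phi\mapsto\nabla r$ depend on $(w^S,p^S)$ polynomially, and continuously for the $C^4$ norm.

For a strong solution of \eqref{lin} and $\Phi\in\mathcal D(A_S^*)$, Green's formula gives
\begin{equation}\label{green}
\frac d{dt}\langle W,\Phi\rangle=\langle W,A_S^*\Phi\rangle+\int_{\Gamma_0}v\,\overline{\T_{33}(\phi,r)}+\int_\Omega f\cdot\overline\phi+\int_\omega h\overline{\zeta_2}+\int_{\partial\Omega}g\cdot\overline{(\phi-1_\Gamma\zeta_2e_3)}.
\end{equation}
We therefore call \emph{invisible} an eigenvector of $A_S^*$ for which $\T_{33}(\phi,r)$ is constant on $\mathcal O$. The next statement follows known lines \cite{BT14,DTV,D}. We combine the predictor of \cite{Art} with an integrator, as in \cite{Badra}, so that the normal trace is $H^1$ in time.

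\begin{Proposition}\label{FH}
A state is normally stabilizable if and only if $A_S^*$ has no invisible eigenvector. If there is one with eigenvalue $\lambda$, and if $\gamma>\max(0,-\Re\lambda)$, then no choice of controls gives \eqref{est} for all small $W^0$.
\end{Proposition}
\begin{proof}
Let $\Phi$ be invisible and suppose that \eqref{est} holds. By \eqref{green} and (F1), $y=\langle W,\Phi\rangle$ solves $y'=\overline\lambda y+\mathsf f$ with $\|e^{\gamma t}\mathsf f\|_{L^2}\leq C\|W^0\|^2_{\mathbb V}$. Since $e^{\gamma t}y$ is bounded, $y(0)=-\int_0^\infty e^{-\overline\lambda t}\mathsf f\,dt$. Hence $|\langle W^0,\Phi\rangle|\leq C\|W^0\|_{\mathbb V}^2$ for all small $W^0$, which forces $\Phi=0$, a contradiction.

Assume now that there is no invisible eigenvector. Let $E$ be the finite-dimensional spectral subspace of $A_S^*$ for $\{\Re\lambda\geq-\gamma\}$. Choose real $v_1,\dots,v_J\in C_c^\infty(\mathcal O)$ with zero mean such that, for $\Phi\in E$, the function $\T_{33}(\phi,r)$ is orthogonal to all of them only if it is constant on $\mathcal O$. Let $y$ be the vector of scalar products of $W$ with a real basis of $E$. By \eqref{green}, $\mathsf x=(y,a)$ solves a finite-dimensional system
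$$
\mathsf x'=\mathbf A\mathsf x+\mathbf Ba'+\mathsf f,\qquad \|e^{\gamma t}\mathsf f\|_{L^2}\leq C\|(f,g,h)\|_{\mathcal Y_\gamma}.
$$
The pair $(\mathbf A,\mathbf B)$ satisfies the Hautus test, so there is $\mathbf K$ such that $\mathbf A+\mathbf{BK}$ has its spectrum in $\{\Re\lambda<-\gamma\}$. Set $a=0$ on $[0,t_0]$ and, for $t>t_0$,
$$
a'(t)=\mathbf K\Big(e^{t_0\mathbf A}\mathsf x(t-t_0)+\int_{t-t_0}^te^{(t-t')\mathbf A}\mathbf Ba'(t')\,dt'\Big).
$$
This Volterra equation gives $a(t)$ as a linear function of $y|_{[0,t-t_0]}$. The bracket equals $\mathsf x(t)-\int_{t-t_0}^te^{(t-t')\mathbf A}\mathsf f(t')\,dt'$. Therefore $\|e^{\gamma t}\mathsf x\|_{H^1}\leq C(\|W^0\|_{\mathbb V}+\|(f,g,h)\|_{\mathcal Y_\gamma})$.

Lift each $v_j$ by a smooth divergence-free field vanishing near $\Gamma$, and then lift the resulting tangential datum by (F2). What remains of $W$ solves $Z'=A_SZ+F$, $Z(0)=W^0$, with $e^{\gamma t}F\in L^2_t\mathbb H$. The spectral component of $Z$ for $\{\Re\lambda\geq-\gamma\}$ is determined by $y$ and the liftings. The other component is estimated by (F3). Thus the closed-loop solution of \eqref{lin} satisfies
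$$
\|(u,p,\xi)\|_{\mathcal X_\gamma}\leq C\big(\|W^0\|_{\mathbb V}+\|(f,g,h)\|_{\mathcal Y_\gamma}\big).
$$
For small $W^0$, (F1) shows that $(f,g,h)\mapsto\mathcal N(u,p,\xi)$ is a contraction of the ball of radius $\|W^0\|_{\mathbb V}$ of $\mathcal Y_\gamma$. Its fixed point gives \eqref{est}.
\end{proof}

\section{An alternative for holomorphic families}\label{s3}
\begin{Theorem}\label{alt}
Let $\mathfrak X$, $\mathfrak Y$ be complex Hilbert spaces and $G\subset\C$ a connected open set. Let $K$ be a Hilbert-Schmidt operator on $\mathfrak X$ with dense range. Assume that on each ray from the origin, with finitely many exceptions, $(I-zK)^{-1}$ exists and stays bounded as $|z|\to\infty$. Let $Q:G\to\mathcal L(\mathfrak X)$ and $C:G\to\mathcal L(\mathfrak X,\mathfrak Y)$ be holomorphic, with $Q(R)$ compact, and set
$$
Z=\{(z,R)\in\C\times G\ ;\ \exists x\neq0,\ (I+Q(R)-zK)x=0,\ C(R)x=0\}.
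$$
Then either $Z$ is discrete, hence countable, or its projection on $G$ is all of $G$.
\end{Theorem}
\begin{proof}
Put $T(z,R)=I+Q(R)-zK$, and call the non-exceptional rays good.

\textbf{Step 1.} We have $(I-zK)^{-1}K=z^{-1}((I-zK)^{-1}-I)$. As $K$ has dense range, $(I-zK)^{-1}\to0$ strongly along a good ray. Hence $\|(I-zK)^{-1}Q(R)\|\to0$, uniformly for $R$ in a compact set. So $T(z,R)$ is invertible for all $R$ in this compact set once $z$ is far enough on the ray.

\textbf{Step 2.} The operators $T(z,R)$ are Fredholm. Near a given point, the Lyapunov-Schmidt reduction identifies $Z$ with the set where a holomorphic family of linear maps on a finite-dimensional space fails to be injective. This is the common zero set of its maximal minors, so $Z$ is a closed analytic subset of $\C\times G$. By Step 1 it contains no line $\C\times\{R\}$. Thus $Z$ is the union of a discrete set and of a closed analytic set $Z_1$, empty or of pure dimension one, and the projection $\pi:Z_1\to G$ is an open map. Since $G$ is connected, it suffices to prove that $G\setminus\pi(Z_1)$ is open too.

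\textbf{Step 3.} After a translation, let $0\in G\setminus\pi(Z_1)$, and let $\{|R|\leq\varrho\}\subset G$. Define
$$
u(z)=\max\Big(\{0\}\cup\{\log(\varrho/|R|)\ ;\ (z,R)\in Z_1,\ |R|\leq\varrho\}\Big),\qquad z\in\C.
$$
Since $Z_1$ is closed and avoids $R=0$, the function $u$ is finite and upper semicontinuous. We claim that it is subharmonic. The submean inequality is clear where $u=0$. Suppose that $u(z_1)>0$ is attained at $(z_1,R_1)$. The set $\{R\,;\,(z_1,R)\in Z_1\}$ is analytic in $G$ and omits $0$, so it is discrete. Near $(z_1,R_1)$ the curve $Z_1$ is therefore the zero set of a Weierstrass polynomial $\mathsf P(z,R)=\prod_{j=1}^m(R-R_j(z))$. The function
$$
\log\varrho-\frac1m\log|\mathsf P(z,0)|=\frac1m\sum_{j=1}^m\log\frac{\varrho}{|R_j(z)|}
$$
is harmonic near $z_1$, lies below $u$ and equals $u$ at $z_1$. This proves the claim.

\textbf{Step 4.} By Step 1 there is $z_0$ such that $T(z_0,R)$ is invertible for $|R|\leq\varrho$. Consider the regularized determinant \cite[Chapter IV]{GK}
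$$
d(z,R)={\det}_2\big(I-(z-z_0)T(z_0,R)^{-1}K\big).
$$
It is holomorphic, vanishes on $Z$, equals $1$ at $z=z_0$ and satisfies $|d|\leq e^{c|z-z_0|^2}$. If $(z,R)\in Z_1$ and $|R|<\varrho$, Jensen's formula in the second variable gives $|d(z,0)|\leq\varrho^{-1}|R|\,e^{c|z-z_0|^2}$. Consequently,
$$
u(z)\leq c|z-z_0|^2-\log|d(z,0)|\qquad(z\in\C).
$$
The mean of $\log|d(\cdot,0)|$ on the circle $|z-z_0|=t$ is nonnegative, so the mean of $u$ is at most $ct^2$. As $u$ is nonnegative and subharmonic, Poisson's inequality on the circle of radius $2|z-z_0|$ yields $u(z)\leq12c|z-z_0|^2$.

Choose good rays that cut the plane into sectors of opening less than $\pi/2$. By Step 1, $u$ vanishes far out on each of these rays. By the Phragm\'en-Lindel\"of principle $u$ is bounded on $\C$, hence constant, hence zero. So $\pi(Z_1)$ misses the disc $|R|<\varrho$.
\end{proof}

\begin{Remark}
The assumption on the rays cannot be dropped. On $L^2(0,1)$ take $Kx=\int_0^{\,\cdot}x$, $Q(R)x=-R\int_0^1x$ and $C=0$. Then $Z$ is the curve $R(e^z-1)/z=1$, whose projection omits $0$.
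\end{Remark}

\section{Unique continuation around a state of rest}\label{s4}
In this section $w^S=p^S=0$, so that $\mathcal K_1=\mathcal K_2=0$. Let
$$
\mathcal W=\Big\{\varphi\in[H^1(\Omega)]^3\ ;\ \nabla\cdot\varphi=0,\ \int_{\Gamma_0}\varphi_3=0\Big\},\qquad \mathcal V=\{\varphi\in\mathcal W\ ;\ \varphi_3=0\text{ on }\Gamma_0\}.
$$
For $\varphi\in\mathcal W$ we put $\varphi_N=(\varphi\cdot N)|_\Gamma\in H^{1/2}_\#$. The subspaces where $\varphi_N=0$ are $\mathcal W^0$ and $\mathcal V^0$. For $\chi\in H^{1/2}_\#$, let $L\chi\in\mathcal V$ be the gradient field with $(L\chi)_N=\chi$. The estimates for the Neumann problem give
\begin{equation}\label{lift}
\|L\chi\|\leq C\|\chi\|_{H^{-1/2}},\qquad\|L\chi\|_{H^1}\leq C\|\chi\|_{H^{1/2}}.
\end{equation}
With $(\cdot,\cdot)$ the $L^2$ product or the corresponding duality, we set
$$
\mathfrak a_\lambda(\phi,\varphi)=\lambda(\phi,\varphi)+2(D(\phi),D(\varphi))+b\int_\Gamma(\phi-\phi_Ne_3)\cdot\overline{(\varphi-\varphi_Ne_3)}.
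$$
Given $\lambda\in\C$ and $\theta\in\C\setminus\{0\}$, a \emph{silent mode} is a nonzero $\phi\in\mathcal V$ with $\phi_N\in H^2_\#$ such that
\begin{equation}\label{silent}
\mathfrak a_\lambda(\phi,\varphi)+\big((\lambda-\delta\Delta+\theta\Delta^2)\phi_N,\varphi_N\big)=0\quad\text{for all }\varphi\in\mathcal W\text{ with }\varphi_N\in H^2_\#.
\end{equation}

An invisible eigenvector with $\lambda\neq0$ gives a silent mode for $(\lambda,\alpha/\lambda)$. Indeed, extend $\phi_1,\phi_2,r$ evenly and $\phi_3$ oddly across $\Gamma_0$. The extension solves the Stokes resolvent system and is thus real analytic. So $\T_{33}(\phi,r)$ is constant on all of $\Gamma_0$. Since $\zeta_2=\phi_N$ and $\zeta_1=-\zeta_2/\lambda$, we have $\phi\neq0$, and \eqref{silent} follows from \eqref{adj} by integration by parts.

By analogy with \cite{Jones}, a silent mode with $\phi_N=0$ is called a \emph{Jones mode}. It does not depend on $\theta$, and by density it satisfies $\mathfrak a_\lambda(\phi,\cdot)=0$ on $\mathcal W$. In particular $\lambda\leq0$, and $\phi$ may be taken real. We shall remove the Jones modes by the choice of $s$, and the other modes by the choice of $s$ and $\alpha$.

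Let $\eta^S=s\eta_*$ with $s\in I$. The cofactor transformation of \eqref{chg} carries the four spaces above onto those of the flat channel and preserves $\varphi_N$. The forms then depend analytically on $s$, and the following classical argument applies.

\begin{Lemma}\label{kato}
Let $\mathsf V\subset\mathsf H$ be real Hilbert spaces with dense compact embedding. Let $\mathsf a_s$ and $\mathsf m_s$ be equivalent scalar products on $\mathsf V$ and $\mathsf H$ respectively, analytic in $s\in I$. Let $\mathsf C(s,\Lambda)$ be an analytic family of bounded operators from $\mathsf V$ to a Hilbert space. If the system
$$
\mathsf a_s(e,\cdot)=\Lambda\,\mathsf m_s(e,\cdot),\qquad\mathsf C(s,\Lambda)e=0,\qquad e\neq0,
$$
is solvable for uncountably many $s$, then it has a solution $(\Lambda(s),e(s))$ analytic near $s=0$.
\end{Lemma}
\begin{proof}
By the Rellich-Kato theorem \cite[Chapter VII]{Kato}, the eigenvalues and an orthonormal basis of eigenvectors form countably many analytic branches. They extend to all of $I$, because differentiating the equation gives $|\Lambda'|\leq C\Lambda$ on compact subintervals. Distinct eigenvalue branches meet for countably many $s$ only. So there is a branch $\Lambda(s)$, with eigenvectors $e_1(s),\dots,e_m(s)$, such that the Gram matrix of the vectors $\mathsf C(s,\Lambda(s))e_i(s)$ is singular for uncountably many $s$. By analyticity it is singular on all of $I$. Near $0$, Cramer's rule gives a nontrivial analytic vector in its kernel. Dividing by a power of $s$ makes it nonzero at $s=0$.
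\end{proof}

\subsection{The flat channel}
Let $\omega^*=\frac{2\pi}{L_1}\mathbb Z\times\frac{2\pi}{L_2}\mathbb Z$ and $\mathcal R=\{|k|^2\,;\,k\in\omega^*\}$. Given $\Lambda$ and $t\geq0$, put $\kappa_t^2=t-\Lambda$ and
\begin{align*}
Y_t(x_3)&=\frac1\Lambda\Big(2\sqrt t\sinh(\sqrt t\,x_3)-(2t-\Lambda)\frac{\sinh(\kappa_tx_3)}{\kappa_t}\Big),\\
S_t(x_3)&=\frac{2(2t-\Lambda)}\Lambda\big(\cosh(\sqrt t\,x_3)-\cosh(\kappa_tx_3)\big).
\end{align*}
Both expressions extend to entire functions of $(t,\Lambda)$.

\begin{Lemma}\label{flat}
Suppose that $(\Delta+\Lambda)\phi_3=\partial_3r$ and $(\Delta+\Lambda)\partial_3\phi_3=-\Delta_{x'}r$ in $\Omega(0)$. Suppose also that $\phi_3=\partial_3^2\phi_3=0$ on $\Gamma_0$ and that $2\partial_3\phi_3-r$ is constant there. Then for $k\in\omega^*\setminus\{0\}$, the $k$-th Fourier coefficient of $(\phi_3,2\partial_3\phi_3-r)$ is $c_k(Y_t,S_t)$, with $t=|k|^2$ and $c_k\in\C$.
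\end{Lemma}
\begin{proof}
Let $w$ be the coefficient of $\phi_3$. That of $r$ is $t^{-1}(\partial_3^2-\kappa_t^2)w'$, and
$$
(\partial_3^2-t)(\partial_3^2-\kappa_t^2)w=0,\qquad w(0)=w''(0)=0,\qquad w'''(0)=(2t+\kappa_t^2)w'(0).
$$
The solution with $w'(0)=1$ is $Y_t$. Its pressure is $2\cosh(\sqrt t\,x_3)$, and $2Y_t'-2\cosh(\sqrt t\,x_3)=S_t$.
\end{proof}

The hypotheses hold if $\Delta\phi+\Lambda\phi=\nabla r$ and $\nabla\cdot\phi=0$, with $\phi_3=0$, perfect slip and constant normal stress on $\Gamma_0$. To see this, take horizontal divergences.

\begin{Definition}\label{defNR}
For $\rho\in\mathcal R$ and a root $\mu\geq0$ of $\mu\tan\mu=b$, set $\Lambda=\rho+\mu^2$ and
$$
d(t)=\kappa_t\sinh\kappa_t+b\cosh\kappa_t,\qquad F(t)=S_t(1)+bY_t(1),\qquad m(t)=\frac{(3\rho+\mu^2+b^2-t)\cosh\kappa_t}{2d(t)}.
$$
The triple $(L_1,L_2,b)$ is \emph{non-resonant} if, for all such $\rho$ and $\mu$,
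\begin{itemize}
\item[\rm(N1)] $d(t)\neq0$ for $t\in\mathcal R\setminus\{\rho\}$;
\item[\rm(N2)] $F(t)\neq0$ for $t\in\mathcal R\setminus\{0\}$;
\item[\rm(N3)] $2F(\rho+2a)\,(m(a)-m(4\rho))\neq(4\rho-a)\,Y_{\rho+2a}(1)$ for $a\in\mathcal R$ with $2\rho\leq a<4\rho$.
\end{itemize}
\end{Definition}

\begin{Lemma}\label{lemNR}
For given periods, all but countably many $b\geq0$ are non-resonant. For given $b\geq0$, almost all $(L_1,L_2)$ are non-resonant.
\end{Lemma}
\begin{proof}
There are countably many conditions. In each case we show that they say that a meromorphic function of one variable, not identically zero, does not vanish.

Fix the periods and replace $b$ by $\mu\tan\mu$, with $\mu\in\C$. Take $\mu=iy$ with $y\to+\infty$. Then $b=-y\tanh y$, $\mu^2+b^2\to0$ and $\kappa_t=\sqrt{y^2+t-\rho}$. Hence $Y_t(1)\sim e^{\kappa_t}/(2y)$ and $S_t(1)\sim e^{\kappa_t}$, so that $F(t)/Y_t(1)\sim y$. For $t\neq\rho$,
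$$
\frac{d(t)}{\cosh\kappa_t}\sim\frac{t-\rho}{2y},\qquad m(t)=y\,\frac{3\rho-t}{t-\rho}+o(y).
$$
The last fraction is strictly decreasing for $t>\rho$. So each of (N1)--(N3) holds for large $y$, and fails for countably many $\mu$ only.

Now fix $b$, $\mu$ and periods with $(L_1/L_2)^2$ irrational. Then $2t\neq\rho$ for all nonzero $t,\rho\in\mathcal R$. Divide the periods by $\ell$, which multiplies $\rho$, $t$ and $a$ by $\ell^2$. In (N1), $d(t)$ is a nonconstant entire function of $\ell$. If $\rho=0$, then (N3) is void, and $S_t(1)$, $Y_t(1)$ are positive once $t>\mu^2$. If $\rho>0$ and $\ell\to\infty$, then
$$
\Lambda Y_t(1)=e^{\sqrt t}(\sqrt t+o(1)),\qquad\Lambda S_t(1)=e^{\sqrt t}(2t-\Lambda+o(1)),\qquad\frac{F(t)}{Y_t(1)}\sim\frac{2t-\rho}{\sqrt t},
$$
which gives (N2). At $t=\rho+2a\geq5\rho$ the last fraction is at least $9\sqrt{\rho/5}$. On $[2\rho,4\rho]$ we have $m(t)=\frac{3\rho-t}{2\sqrt{t-\rho}}+o(\ell)$, and the main term has derivative at most $-1/(4\sqrt{3\rho})$. The ratio of the two sides of (N3) thus has lower limit at least $9/(2\sqrt{15})>1$. Only countably many $\ell$ are resonant, and Fubini's theorem in polar coordinates ends the proof.
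\end{proof}

\subsection{Modes that leave the plate at rest}
\begin{Proposition}\label{jones}
Assume non-resonance. If $\Omega(s\eta_*)$ carries a Jones mode for uncountably many $s\in I$, then $\eta_*$ is cylindrical.
\end{Proposition}
\begin{proof}
We write $\eta=\eta_*$ and suppose that $\eta$ is not cylindrical.

\textbf{Step 1: a branch of Jones modes.} Apply Lemma~\ref{kato} on $\mathcal V^0$ to the form $\mathfrak a_1$ and the $L^2$ product. We write the eigenvalue as $1+\Lambda$ and take $\mathsf C\phi=\mathfrak a_{-\Lambda}(\phi,\cdot)\in\mathcal W'$. This gives an analytic branch of real Jones modes $\phi$ near $s=0$, with $\Lambda(s)\geq0$. In the flattened domain, $\phi$ and its pressure $r$ solve a uniquely solvable Stokes problem with Navier conditions, with smooth coefficients and right side $(1+\Lambda(s))\phi$. Iterating elliptic regularity shows that they are smooth in $(s,x)$ up to the boundary.

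Put $\sigma=\T(\phi,r)$. The traces of the elements of $\mathcal W$ are all the $H^{1/2}$ fields with zero flux through each wall. Hence, for some constants $c_0$, $c_1$,
$$
\sigma e_3=c_0e_3\ \text{ on }\Gamma_0,\qquad\sigma N+b|N|(\phi-\phi_3N)=c_1N\ \text{ on }\Gamma.
$$
We normalize $r$ by $c_0=0$. Integrating the third component of $\nabla\cdot\sigma+\Lambda(s)\phi=0$, and using $\int_\Omega\phi_3=\int_\Omega\nabla\cdot(x_3\phi)=0$, gives $c_1=0$. Write $\phi=(u,\phi_3)$, and let $\sigma'$ be the horizontal $2\times2$ block of $\sigma$. In the rest of the proof $\nabla$ is the horizontal gradient and $\nabla^\perp=(-\partial_2,\partial_1)$. At $x_3=1+s\eta$ we have
\begin{gather}
\phi_3=s\,u\cdot\nabla\eta,\label{J1}\\
\partial_3u+\nabla\phi_3-s\sigma'\nabla\eta+b|N|(u+s\phi_3\nabla\eta)=0,\label{J2}\\
\sigma_{33}+b|N|^3\phi_3=s^2\,\nabla\eta\cdot\sigma'\nabla\eta.\label{J3}
\end{gather}
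The last identity follows from $\sigma_{33}=s\nabla\eta\cdot(\partial_3u+\nabla\phi_3)$ together with \eqref{J1} and \eqref{J2}.

Expand $\phi=\phi^0+s\phi^1+s^2\phi^2+\cdots$ at fixed $x$, do the same for $r$ and $\sigma$, and put $\Lambda=\Lambda(0)$. The horizontal means of $\phi_3^j$ and $r^j$ vanish, by incompressibility, the third equation and $c_0=0$. If $\phi_3^i=0$ for all $i<j$, then Lemma~\ref{flat} applies to $(\phi_3^j,r^j)$ and gives constants $c_k^j$.

\textbf{Step 2: order zero.} By \eqref{J1} and \eqref{J3}, $c_k^0Y_t(1)=c_k^0S_t(1)=0$. For $\Lambda\geq0$ and $t>0$, the quotient $(\cosh\sqrt t-\cosh\kappa_t)/\Lambda$ is positive. So $S_t(1)=0$ only if $\Lambda=2t$, and then $Y_t(1)=\sinh(\sqrt t)/\sqrt t\neq0$. Thus $\phi_3^0=r^0=0$. It follows that $(\Delta+\Lambda)u^0=0$, with $\partial_3u^0=0$ at $x_3=0$ and $\partial_3u^0+bu^0=0$ at $x_3=1$. Separating variables and using (N1), we find $\rho$ and $\mu$ as in Definition~\ref{defNR} such that
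$$
\Lambda=\rho+\mu^2,\qquad u^0=V(x')\frac{\cos\mu x_3}{\cos\mu},\qquad-\Delta V=\rho V,\qquad\nabla\cdot V=0,\qquad V\not\equiv0.
$$

\textbf{Step 3: order one.} Equation \eqref{J3} gives $c_k^1F(|k|^2)=0$. By (N2), $\phi_3^1=r^1=0$, and so $\nabla\cdot u^1=0$. Then \eqref{J1} and \eqref{J2} give
\begin{equation}\label{o1}
V\cdot\nabla\eta=0,\qquad\partial_3u^1+bu^1=2D(V)\nabla\eta+(\mu^2+b^2)\eta V\quad\text{at }x_3=1.
\end{equation}
In particular $\nabla\cdot(D(V)\nabla\eta)=0$. Since $\eta$ is not cylindrical, $V$ is not constant. So $\rho>0$ and $V=\nabla^\perp\psi$ with $-\Delta\psi=\rho\psi$. For the same reason, the set of frequencies of $\psi$ is not a single pair $\{\pm q\}$. It is therefore a symmetric set of at least four points on the circle $|q|^2=\rho$. Choose two consecutive ones $q_1$, $q_2$ that make an angle of at most $\pi/2$, and set
$$
a=|q_1+q_2|^2\in[2\rho,4\rho),\qquad k_*=2q_1+q_2,\qquad|k_*|^2=\rho+2a>4\rho.
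$$
Among the frequencies of $\psi$, the form $q\mapsto q\cdot(q_1+q_2)$ is maximal exactly at $q_1$ and $q_2$. So $q_1+q_1+q_2$ is the only way to write $k_*$ as a sum of three of them. For any function $H$ on $\mathcal R$, this gives
\begin{equation}\label{coef}
\big[V\cdot\nabla\big(H(-\Delta)\psi^2\big)\big]_{k_*}=c_*\big(H(4\rho)-H(a)\big),\qquad c_*=2\det(q_1,q_2)\,[\psi]_{q_1}^2[\psi]_{q_2}\neq0,
\end{equation}
where $[\,\cdot\,]_k$ denotes a Fourier coefficient. Direct computation also shows that
\begin{equation}\label{id}
|\nabla\psi|^2=\big(\rho+\tfrac12\Delta\big)\psi^2,\qquad2D(V)\nabla\psi=\nabla^\perp\big(|\nabla\psi|^2+\tfrac\rho2\psi^2\big).
\end{equation}

By \eqref{coef}, $[V\cdot\nabla|\nabla\psi|^2]_{k_*}=-c_*(4\rho-a)/2\neq0$. So the analytic function $V\cdot\nabla|\nabla\psi|^2$ is nonzero on a dense open set. Near a point of that set $\nabla\psi\neq0$, and \eqref{o1} gives $\eta=f(\psi)$ for some smooth $f$. By \eqref{id},
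$$
0=\nabla\cdot(2D(V)\nabla\eta)=-f''(\psi)\,V\cdot\nabla|\nabla\psi|^2,
$$
so $f$ is affine. Hence $(\Delta+\rho)\nabla\eta=0$ on a dense set, and by continuity everywhere. Thus $\eta$ is analytic, and $\eta=c\psi$ on all of $\omega$ with $c\neq0$. Multiplying the branch by $c$, we may assume that $\psi=\eta$.

\textbf{Step 4: order two.} By \eqref{id}, the boundary datum in \eqref{o1} is now $\frac12\nabla^\perp(3\rho+\mu^2+b^2+\Delta)\psi^2$. Moreover $(\Delta+\Lambda)u^1=-\Lambda'(0)u^0$, and $\partial_3u^1=0$ on $\Gamma_0$. For $t=|k|^2\neq\rho$, the coefficient $[u^1]_k$ is thus a multiple of $\cosh(\kappa_tx_3)$. By (N1), with the convention $m(\rho)=0$,
$$
u^1(\cdot,1)=\nabla^\perp\big(m(-\Delta)\psi^2\big)+\widetilde V,
$$
where the frequencies of $\widetilde V$ lie on $|k|^2=\rho$. The terms of order $s^2$ in \eqref{J1} and \eqref{J3} read, at $x_3=1$,
$$
\phi_3^2=u^1\cdot\nabla\psi=-V\cdot\nabla\big(m(-\Delta)\psi^2\big)+\widetilde V\cdot\nabla\psi,\qquad\sigma_{33}^2+b\phi_3^2=2\nabla\psi\cdot D(V)\nabla\psi=-V\cdot\nabla|\nabla\psi|^2.
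$$
As $|k_*|>2\sqrt\rho$, the term $\widetilde V\cdot\nabla\psi$ does not contain the frequency $k_*$. Lemma~\ref{flat} and \eqref{coef} yield
$$
c_{k_*}^2\,Y_{\rho+2a}(1)=c_*\big(m(a)-m(4\rho)\big),\qquad c_{k_*}^2\,F(\rho+2a)=c_*(4\rho-a)/2.
$$
Since $c_*\neq0$, these two relations contradict (N3).
\end{proof}

\subsection{Modes that move the plate}
\begin{Proposition}\label{moving}
For all but countably many $s\in I$, the following holds in $\Omega(s\eta_*)$. There are only countably many pairs $(\lambda,\theta)$ for which a silent mode with $\phi_N\neq0$ exists.
\end{Proposition}
\begin{proof}
The idea is to treat $\theta$ as the spectral parameter and to move $\lambda$ to the value $1$, where a sign argument is available.

\textbf{Step 1: reduction to the plate.} By Korn's inequality, $\mathfrak a_\lambda$ is nondegenerate on $\mathcal V^0$ for $\lambda$ outside a discrete set $\Sigma\subset(-\infty,0]$. For $\lambda\notin\Sigma$ and $\zeta\in H^{1/2}_\#$, let $L_\lambda\zeta\in\mathcal V$ be defined by $(L_\lambda\zeta)_N=\zeta$ and $\mathfrak a_\lambda(L_\lambda\zeta,\cdot)=0$ on $\mathcal V^0$. Set
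$$
\mathfrak e_\lambda(\zeta,\chi)=\mathfrak a_\lambda(L_\lambda\zeta,L\chi)+\lambda(\zeta,\chi)+\delta(\nabla\zeta,\nabla\chi),\qquad C_\lambda\zeta=\mathfrak a_\lambda(L_\lambda\zeta,\cdot)|_{\mathcal W^0}.
$$
These objects are holomorphic in $\lambda$. The test space in \eqref{silent} is $\mathcal W^0+LH^2_\#$. So the silent modes are exactly the fields $L_\lambda\zeta$ with $\zeta\in H^2_\#\setminus\{0\}$ and
\begin{equation}\label{red}
\mathfrak e_\lambda(\zeta,\chi)+\theta(\Delta\zeta,\Delta\chi)=0\quad(\chi\in H^2_\#),\qquad C_\lambda\zeta=0.
\end{equation}

\textbf{Step 2: the value $\lambda=1$.} We first show that $C_1$ is injective when $s=0$. Let $C_1\zeta=0$ and $L_1\zeta=(u,\phi_3)$. Lemma~\ref{flat} applies with $\Lambda=-1$, and $\partial_3u+\nabla_{x'}\phi_3+bu=0$ at $x_3=1$. The horizontal divergence of this condition gives
$$
c_k\,(Y_t''+bY_t'+tY_t)(1)=0,\qquad Y_t(x_3)=(2t+1)\frac{\sinh(\sqrt{t+1}\,x_3)}{\sqrt{t+1}}-2t\,\frac{\sinh(\sqrt t\,x_3)}{\sqrt t}.
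$$
The function $Y_t$ is odd and its odd Taylor coefficients are all positive. Hence every $c_k$ vanishes, and $\zeta=0$.

Since $\mathfrak a_1(L_1\zeta,L\chi)=\mathfrak a_1(L_1\zeta,L_1\chi)$, the form $\mathfrak e_1$ is an equivalent scalar product on $H^1_\#$, analytic in $s$. Apply Lemma~\ref{kato} with $\mathsf V=H^2_\#$, $\mathsf H=H^1_\#$, the eigenvalue $-1/\theta$ and $\mathsf C=C_1$. It shows that \eqref{red} with $\lambda=1$ is solvable, for some $\theta$, for countably many $s$ only. We fix any other $s$.

\textbf{Step 3: all but countably many $\lambda$.} Give $\mathfrak X=H^1_\#$ the product $(\nabla\cdot,\nabla\cdot)$, and let $E_\lambda$ be the operator that represents $\mathfrak e_\lambda$. The form of $E_\lambda-\delta I$ is bounded on $H^{1/2}_\#$, so this operator is compact, and $E_1$ is invertible. By the analytic Fredholm theorem, the set $G$ of $\lambda\notin\Sigma$ for which $E_\lambda$ is invertible is open with countable complement. In particular it is connected.

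With $K=(-\Delta)^{-1}$, $x=E_\lambda\zeta$ and $z=-\delta/\theta$, the system \eqref{red} becomes
$$
(\delta E_\lambda^{-1}-zK)x=0,\qquad C_\lambda E_\lambda^{-1}x=0.
$$
Conversely, a nonzero solution of this system has $z\neq0$ and $E_\lambda^{-1}x\in H^3_\#$, and so solves \eqref{red}. The operator $K$ is positive, injective and Hilbert-Schmidt, and $\delta E_\lambda^{-1}-I$ is compact. Theorem~\ref{alt} applies with $R=\lambda$. By Step 2, the projection of $Z$ omits $1$. So silent modes exist for countably many $\lambda$ only.

\textbf{Step 4: fixed $\lambda$.} Take any $\lambda\in\C$, and restrict the test functions in \eqref{silent} to $\mathcal V$. In the decomposition $\mathcal V^0\oplus LH^2_\#$, this problem is given by the operator $\operatorname{diag}(I,\theta I)$ plus a compact operator independent of $\theta$. The dimension of its kernel is therefore constant outside a discrete subset of $\C\setminus\{0\}$ \cite[Chapter I]{GK}. The kernel contains the space $\mathcal J$ of solutions with $\phi_N=0$, which does not depend on $\theta$. Taking $\varphi=\phi$ gives
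$$
\Im\lambda\,(\|\phi\|^2+\|\phi_N\|^2)+\Im\theta\,\|\Delta\phi_N\|^2=0.
$$
So the kernel equals $\mathcal J$ for $\theta$ in an open half-plane, and hence for all but countably many $\theta$.
\end{proof}

\subsection{Proof of Theorem \ref{th1}}
(i) Let $e\cdot\nabla\eta^S=0$, and let $\psi$ be the positive minimizer that defines $\gamma_*$. Then $-\Delta\psi=\gamma_*\psi$ in $\Omega$ and $\partial_n\psi+1_\Gamma b\psi=0$ on $\partial\Omega$. By uniqueness, $\psi$ is invariant under translations along $e$. The field $\phi=\psi e$ is thus divergence free and tangent to $\partial\Omega$. With $r=0$, its boundary stress is $\T(\phi,0)n=(\partial_n\psi)e$, which has no vertical component. So $(\phi,0,0)$ is an eigenvector of $A_0^*$ for $-\gamma_*$, and it is invisible for $\mathcal O=\Gamma_0$. Proposition~\ref{FH} gives the result.

(ii) Let $\mathcal E$ consist of $0$, of the amplitudes for which a Jones mode exists, and of those excluded in Proposition~\ref{moving}. By Proposition~\ref{jones} it is countable. Let $s\notin\mathcal E$. An invisible eigenvector with $\lambda\neq0$ requires $\alpha=\lambda\theta$ for one of the countably many pairs of Proposition~\ref{moving}. These values of $\alpha$ do not depend on $\mathcal O$, and we exclude them.

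It remains to see that $0$ is not an eigenvalue. If $A_0^*\Phi=0$, then $\zeta_2=0$ and $\mathfrak a_0(\phi,\phi)=0$. So $\phi$ is a periodic rigid velocity, that is, a constant. It is tangent to both walls and $s\eta_*$ is not cylindrical, so $\phi=0$. Then $r$ is constant and $\Delta^2\zeta_1=0$, whence $\Phi=0$. We conclude by Proposition~\ref{FH}.\qed

\section{Stationary flows}\label{s5}
The shape $\eta^S$ and all the constants are now arbitrary. Theorem~\ref{alt} requires resolvent bounds on rays that enter the left half-plane, and analyticity of the semigroup does not provide enough of them.

\begin{Lemma}\label{rays}
Consider a ray from the origin that contains neither $-1$ nor a root of $z^2+\delta z+\alpha$. For large $\lambda$ on this ray, $\|(\lambda-A_0)^{-1}\|_{\mathcal L(\mathbb H)}\leq C/|\lambda|$. The same holds for $A_0^*$.
\end{Lemma}
\begin{proof}
The resolvent is compact, so an a priori estimate suffices. Let $(\lambda-A_0)(\phi,\xi,\zeta)=(f,g,h)$ with $|\lambda|\geq1$. Then $\zeta=\phi_N$ and $\lambda\xi=\zeta+g$. For $\varphi\in\mathcal V$ with $\varphi_N\in H^2_\#$,
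\begin{equation}\label{res}
\mathfrak a_\lambda(\phi,\varphi)+(P_\lambda\zeta,\varphi_N)=(f,\varphi)+(h,\varphi_N)-\frac\alpha\lambda(\Delta g,\Delta\varphi_N).
\end{equation}
Here $P_\lambda$ has the symbol $P_\lambda(k)=\lambda+\delta|k|^2+\alpha|k|^4/\lambda$. By the choice of the ray, $|P_\lambda(k)|\geq c(|\lambda|+|k|^4/|\lambda|)$. Set
$$
|\chi|_\lambda^2=|\lambda|\|\chi\|^2+|\lambda|^{-1}\|\Delta\chi\|^2,\qquad\|\varphi\|_\lambda^2=|\lambda|\|\varphi\|^2+\|\varphi\|_{H^1}^2+|\varphi_N|_\lambda^2,\qquad\mathsf F=|\lambda|^{-1/2}\|(f,g,h)\|_{\mathbb H}.
$$
The right side of \eqref{res} is bounded by $C\mathsf F\|\varphi\|_\lambda$.

Let $\zeta^\sharp$ be the part of $\zeta$ with frequencies $|k|\geq|\lambda|^{1/4}$. Define $\chi$ by $[\chi]_k=[\zeta^\sharp]_kP_\lambda(k)/|P_\lambda(k)|$. Then $|\chi|_\lambda=|\zeta^\sharp|_\lambda$ and $(P_\lambda\zeta,\chi)\geq c|\zeta^\sharp|_\lambda^2$. By \eqref{lift},
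$$
|\lambda|\|L\chi\|^2+\|L\chi\|_{H^1}^2\leq C|\lambda|^{-1/4}\big(|\lambda|\|\chi\|^2+\|\nabla\chi\|^2\big)\leq C|\lambda|^{-1/4}|\zeta^\sharp|_\lambda^2.
$$
Taking $\varphi=L\chi$ in \eqref{res} therefore gives $|\zeta^\sharp|_\lambda\leq C(\mathsf F+|\lambda|^{-1/8}\|\phi\|_\lambda)$.

Now take $\varphi=\phi$. On the ray, $|\lambda\mathsf A+\mathsf B|\geq c(|\lambda|\mathsf A+\mathsf B)$ for all $\mathsf A,\mathsf B\geq0$. We also have $|\lambda|^{-1}\|\Delta\zeta\|^2\leq\|\zeta\|^2+|\zeta^\sharp|_\lambda^2$. With Korn's inequality we obtain
$$
\|\phi\|_\lambda^2\leq C\big(\mathsf F\|\phi\|_\lambda+|\lambda|^{-1}\|\Delta\zeta\|^2\big)\leq C\big(\mathsf F\|\phi\|_\lambda+\mathsf F^2+|\lambda|^{-1/4}\|\phi\|_\lambda^2\big).
$$
Hence $\|\phi\|_\lambda\leq C\mathsf F$ for large $|\lambda|$. Together with $\lambda\xi=\zeta+g$, this is the desired bound. The set of admissible rays is invariant under conjugation, which gives the statement for $A_0^*$.
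\end{proof}

\subsection{Proof of Theorem \ref{th2}}
We start with (ii). Parametrize the line by $R\in\R$. The operator $O_S=O(R)$ of \eqref{pert} is a polynomial in $R$. So is the observation
$$
\mathcal B(R):\mathcal D(A_0^*)\to L^2(\mathcal O)/\C,\qquad\Phi\mapsto\T_{33}(\phi,r)|_{\mathcal O}.
$$
We extend both polynomials to $R\in\C$. The operator $K=(A_0^*-1)^{-1}$ has dense range. It gains two derivatives in dimension at most three, so it is Hilbert-Schmidt. Since $(I-zK)^{-1}=I+z(A_0^*-1-z)^{-1}$, Lemma~\ref{rays} gives the bound on rays. The operator $O(R)K$ is compact, because $\mathcal D(A_0^*)$ embeds compactly in $\mathbb V$. Finally, $\Phi=Kx\neq0$ is an invisible eigenvector for $\lambda=1+z$ exactly when
$$
(I+O(R)K-zK)x=0,\qquad\mathcal B(R)Kx=0.
$$
Theorem~\ref{alt} and Proposition~\ref{FH} prove (ii).

For (i), let $\mathcal F_\gamma\subset\mathcal S(\eta^S)$ be the set of pairs that have an invisible eigenvector with $\Re\lambda\geq-\gamma$. By Proposition~\ref{FH} and Baire's theorem, it suffices to prove that $\mathcal F_\gamma$ is closed and has empty interior for each $\gamma\in\mathbb N$.

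\textbf{Closedness.} Let $(w_j,p_j)\in\mathcal F_\gamma$ converge to $(w,p)$ in $C^4$, with invisible eigenvectors $\Phi^j$ of norm one and eigenvalues $\lambda_j$. The perturbations in \eqref{pert} converge in $\mathcal L(\mathbb V,\mathbb H)$. By analyticity and interpolation, $\|(\lambda-A_0^*)^{-1}\|_{\mathcal L(\mathbb H,\mathbb V)}\leq C|\lambda|^{-1/2}$ for large $\lambda$ with $\Re\lambda\geq-\gamma$. So $(\lambda_j)$ is bounded, and $(\Phi^j)$ is bounded in $\mathcal D(A_0^*)$. A subsequence converges in $\mathbb V$ and then, by the equation, in $\mathcal D(A_0^*)$. Its limit $\Phi=(\phi,\zeta_1,\zeta_2)$ is an invisible eigenvector for $(w,p)$, of norm one, with $\Re\lambda\geq-\gamma$.

\textbf{Empty interior.} Blowing into a fluid that slides along the wall injects tangential momentum. We exploit this by adding a weak cellular flow of small scale. Suppose that $(w,p)$ is an interior point of $\mathcal F_\gamma$. Let $\chi(x_3)$ be smooth, equal to $1$ near $0$ and supported below the plate. For an integer $m\geq5$, set
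$$
w_j=w+j^{-m}\chi(x_3)V_j(x'),\qquad V_j=\Big(\cos\frac{2\pi jx_2}{L_2},\ \cos\frac{2\pi jx_1}{L_1},\ 0\Big).
$$
Then $(w_j,p)\in\mathcal S(\eta^S)$, the sequence $(w_j)$ is bounded in $C^m$, and $w_j\to w$ in $C^{m-1}$. If $m$ is large enough, $(w_j,p)\in\mathcal F_\gamma$ for all large $j$. As above, we obtain invisible eigenvectors $\Phi^j\to\Phi$ along a subsequence.

Normalize the pressures by $\T_{33}(\phi^j,r^j)=0$ on $\mathcal O$, and put $\widetilde r^j=r^j+w_j\cdot\phi^j$. The first line of \eqref{adj} and the invisibility become
$$
\lambda_j\phi^j-\Delta\phi^j+\nabla\widetilde r^j=2D(\phi^j)w_j\ \text{ in }\Omega,\qquad w_j\cdot\phi^j=\widetilde r^j-2\partial_3\phi_3^j\ \text{ on }\mathcal O.
$$
No derivative of $w_j$ appears. By local regularity for the Stokes system with slip conditions, $(\phi^j,\widetilde r^j)$ is bounded in $H^{m+2}\times H^{m+1}$ near $\Gamma_0$. For $\vartheta\in C_c^\infty(\mathcal O)$, the second identity then shows that $j^{-m}\vartheta\,V_j\cdot\phi^j$ is bounded in $H^{m+1/2}(\Gamma_0)$. So the Fourier coefficient of $\vartheta\,V_j\cdot\phi^j$ at $(0,2\pi j/L_2)$ is $O(j^{-1/2})$. On the other hand, $\phi^j\to\phi$ in $L^2(\Gamma_0)$, so this coefficient tends to half the mean of $\vartheta\phi_1$. Thus $\phi_1=0$ on $\mathcal O$, and in the same way $\phi_2=0$ there.

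Now both $\phi$ and $\T(\phi,r)n$ vanish on $\mathcal O$, so $(\phi,r)$ extends by zero across $\mathcal O$ as a solution of the adjoint Oseen eigenvalue system. In a connected open set, a solution of that system whose velocity vanishes on an open subset has zero velocity everywhere \cite{FL,BT14}. Hence $\phi=0$, $r$ is constant and $\zeta_2=\phi_N=0$. The last line of \eqref{adj} then gives $\zeta_1=0$. This contradicts $\|\Phi\|_{\mathbb H}=1$.\qed

\end{document}
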